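# Sampled-Data Consensus of Fractional-Order Multi-Agent Systems with Unknown Memory: Exponential Convergence and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sampled-data average consensus on a strongly connected balanced digraph, where each agent measures its own state and has an unknown completely monotone memory kernel. This covers Caputo integrators of unknown, different or distributed orders in $(0,1)$. A distributed zero-order-hold controller is designed that learns the memory while cancelling it. With exact data it follows a discrete-time consensus iteration with error $O(4^{-k})$ at the $k$-th sampling instant, and the base $4$ is optimal. With perturbations of small unknown size $\delta$, we determine the optimal worst-case sampled error up to a constant factor and a fixed time shift. Optimality is among deterministic zero-order-hold controllers that are not told $\delta$ and have summable noise-free error. In particular, accuracy $O(\delta)$ takes order $\ln^2(1/\delta)$ samples. With exact data and a shaped hold, exponential consensus is also achieved in continuous time with bounded inputs.

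## 1 Introduction

Consensus protocols let networked agents agree on a value through local exchanges. For ordinary integrators on a fixed connected graph, agreement is exponentially fast [1].

Consensus of fractional-order agents was introduced in [2]. Here convergence is normally algebraic, since nontrivial solutions of a Lipschitz Caputo equation of order $\alpha\in(0,1)$ cannot approach an equilibrium faster than $t^{-\alpha}$ [3]. Sampled-data protocols were considered in [4]. Li, Wen and Liu [5] pointed out that their analysis must retain the whole input history. They also showed that a weighted sum of past inputs cancels this history, so that the sampled states obey an ordinary consensus iteration. Recent work that retains the full memory includes constrained optimal control with a known model [6] and intermittent control with algebraic decay [7].

The cancellation in [5] needs the memory kernel exactly. Any error in the order destroys exponential convergence (Section 4), and in applications even the power law is only an approximation. We therefore ask whether an unknown memory can be cancelled, and how accurately. The difficulty is that learning never ends: each step requires a kernel coefficient that has not yet affected any measurement.

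We answer this question for the infinite-dimensional class of completely monotone kernels.

1. One zero-order-hold controller, with no knowledge of the kernel or of the small noise level $\delta$, has sampled tracking error at most $C\mathcal P_{k-D}(\delta)$ (Theorem 1). Here $\mathcal P_k(\delta)$ is an explicit extremal quantity. It behaves first like $4^{-k}$ and later like $\delta\exp(\Theta(\ln^2(1/\delta)/k))$.
2. With exact samples and a shaped hold, consensus is exponential at all times, at a rate independent of the kernels (Theorem 2).
3. Every deterministic zero-order-hold controller that is not told $\delta$ and has summable noise-free error, even a centralized one, has worst-case error at least $c\mathcal P_k(\delta)$ (Theorem 3). Thus an exponential transient is compatible with accuracy $O(\delta^\theta)$ for every $\theta<1$, but not with $O(\delta)$.

Several ingredients are known. The design combines self-tuning regulation [8], set-membership estimation [9] and local reference generators [10]. The factor $4^{-k}$ is classical in moment theory [11]. Noisy extrapolation of completely monotone functions is studied in [12], and spectral and Chebyshev filters are used for sequence prediction in [13, 14]. Lemma 2 adapts ideas from [15, 16], and a similar conflict between speed and stability occurs in interpolation [17]. To our knowledge, the closed-loop results above are new.

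Section 2 contains the preliminaries and the model. Section 3 gives the controllers, their analysis and the lower bounds. Section 4 treats an example, and Section 5 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Preliminaries

*Notations:* Sequences, kernels and inputs vanish at negative arguments, and $*$ denotes convolution. For a sequence $a$, put $\nabla a_k=a_k-a_{k-1}$, $a(z)=\sum a_kz^k$ and $\|a\|_1=\sum|a_k|$. For a polynomial, $\|\cdot\|_1$ refers to its coefficients. The total variation of a measure is $\|\sigma\|$. The sampling period is $h>0$, and $t_k=kh$. Positive constants $c,C$ may change from line to line.

*Definition 1:* A *memory kernel* is a nonzero function $\kappa(t)=\int_{[0,\infty)}e^{-st}\,d\mu(s)$, with $\mu\ge0$, that is integrable near $0$. Such functions are called completely monotone.

The Caputo equation ${}^C\mathcal D^\alpha x=u$ is equivalent to $x=x(0)+\kappa*u$ with the memory kernel $t^{\alpha-1}/\Gamma(\alpha)$. Positive combinations of Caputo derivatives, finite or distributed over $(0,1)$, also give memory kernels [18].

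*Definition 2:* $\mathcal B$ is the convex cone of sequences $b$ such that, for some positive measure $\pi$ on $[0,1]$,
$$b_j=-\int r^{j-1}d\pi(r)\quad(j\ge1),\qquad \sum_{j\ge1}|b_j|\le b_0. \tag{1}$$

The next lemma is classical [19].

*Lemma 1:* For a memory kernel $\kappa$, there is a finite positive measure $\nu$ on $(0,1]$ with
$$g_j:=\int_{t_j}^{t_{j+1}}\kappa=\int r^j\,d\nu(r). \tag{2}$$
Every nonzero such $\nu$ comes from a memory kernel, denoted $\kappa[\nu]$. The convolution inverse $b$ of $g$ lies in $\mathcal B$, with $b_0=1/g_0$ and $\sum b_j=1/\int_0^\infty\kappa$.

*Proof:* Weight $\mu$ by $\int_0^he^{-st}dt$ and substitute $r=e^{-sh}$. This gives (2), and the construction is reversible.

In $L^2(\nu/g_0)$, let $Q$ be multiplication by $r$, let $f=\sqrt r$, and put $B=Q-f\langle f,\cdot\rangle$. Then $0\le B\le I$ by the Cauchy–Schwarz inequality. Since $g(z)/g_0=1+z\langle f,(I-zQ)^{-1}f\rangle$, the rank-one inversion formula gives
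$$g_0b(z)=1-z\langle f,(I-zB)^{-1}f\rangle .$$
The spectral theorem supplies $\pi$. Letting $z\uparrow1$ in $b(z)=1/g(z)>0$ proves the rest. ∎

*Definition 3:* For $n\ge0$ and $\delta\ge0$,
$$\mathcal P_n(\delta)=\min\Big\{\max_{0\le r\le1}|p(r)|+\delta\|p\|_1:\ p\text{ real and monic of degree }n\Big\}. \tag{3}$$

*Lemma 2:* Let $0\le\delta\le1/e$ and $\Lambda=\ln(1/\delta)$. With absolute constants $c,C$:

1) $\mathcal P_n(\delta)$ is nonincreasing in $n$, and $\delta\le\mathcal P_n(\delta)\le16(4^{-n}+\delta^{3/4})$.

2) If $n\le\Lambda/2$, then $4^{-n}\le\mathcal P_n(\delta)\le4^{1-n}$.

3) If $n\ge\Lambda/2$, then
$$\delta e^{c\Lambda^2/n}\le\mathcal P_n(\delta)\le C\delta e^{C\Lambda^2/n}. \tag{4}$$

4) For $n\ge1$ there is a signed measure $\sigma$ on $(0,1]$, with $\|\sigma\|\le1$, whose moments satisfy $|m_j|\le\delta$ for $j<n$ and $m_n\ge\frac12\mathcal P_n(\delta)-\delta$.

*Proof:* Multiplying $p$ by $r$ proves monotonicity. For $n\ge1$, the monic Chebyshev polynomial $2^{1-2n}T_n(2r-1)$ has the least maximum on $[0,1]$, namely $2\cdot4^{-n}$. Its coefficient norm is $2\cdot4^{-n}T_n(3)\le2\cdot4^{-n}(3+\sqrt8)^n$. Hence $\mathcal P_n\le4^{1-n}$ whenever $n\le\Lambda/\ln(3+\sqrt8)$. Parts 1) and 2) follow because $\ln(3+\sqrt8)<\frac43\ln4<2$.

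*Upper bound in (4).* For $m\ge1$, let $c_l$ be the weights of the divided difference on the nodes $l\in\{0,1\}\cup\{4j^2:1\le j\le m\}$, scaled so that $c_0=1$. Then
$$|c_1|=\prod_{j=1}^m\frac{4j^2}{4j^2-1}\le\frac\pi2,\qquad |c_{4j^2}|=\frac{2(m!)^2}{(4j^2-1)(m-j)!(m+j)!}\le\frac2{4j^2-1}.$$
So $p_m(r)=\sum_lc_lr^{8m^2-l}$ is monic and $\|p_m\|_1<4$. The mean value theorem for divided differences gives, for $s\ge0$,
$$|p_m(e^{-s})|\le4^m(m!)^2\,\frac{s^{m+1}e^{-4m^2s}}{(m+1)!}\le\frac{4^m(m!)^2}{(4m^2)^{m+1}}\le4^{-m}.$$
If $n\ge16\Lambda$, take $m=\lfloor\min\{n/(16\Lambda),\Lambda\}\rfloor$ and $A=\lceil\Lambda/m\rceil\le3+32\Lambda^2/n$. The polynomial $p_m^A$ has degree at most $n$, maximum at most $\delta$, and coefficient norm at most $4^A$. If $n<16\Lambda$, use $\mathcal P_n\le2\le2\delta e^{16\Lambda^2/n}$.

*Lower bound in (4).* Let $p$ be optimal and write $\mathcal P_n=\delta e^A$. The function $p(e^{-s})$ is bounded by $e^A$ for $\operatorname{Re}s\ge0$ and by $\delta e^A$ for $s\ge0$. The two-constants theorem in each quadrant gives
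$$\ln|p(e^{-s})|\le A-\Lambda\Big(1-\frac2\pi|\arg s|\Big).$$
Put $\epsilon=\Lambda/(8\pi^2n)<1$, $f(z)=\epsilon^2/(1+\epsilon-z)$ and $G(z)=z^np(z^{-1}e^{-f(z)})$. Then $G$ is analytic on the closed unit disc and $G(0)\ge e^{-n\epsilon^2}$.

On the circle, $|G(e^{i\vartheta})|=|p(e^{-s})|$ with $s=i\vartheta+f(e^{i\vartheta})$ and $\operatorname{Re}s>0$. For $|\vartheta|\le\epsilon$ we have $\operatorname{Re}s\ge\epsilon/4$ and $|s|\le2\epsilon$, so $1-\frac2\pi|\arg s|\ge\frac1{4\pi}$. Jensen's inequality gives $-n\epsilon^2\le A-\Lambda\epsilon/(4\pi^2)$, that is, $A\ge\Lambda^2/(64\pi^4n)$.

*Part 4).* Give $C[0,1]\times\mathbb R^n$ the norm $\max|f|+\|a\|_1$. The distance from $(r^n,0)$ to the subspace $\{(\sum_{j<n}a_jr^j,\delta a)\}$ is $\mathcal P_n-\delta$. The Hahn–Banach theorem gives $\sigma$ on $[0,1]$ with $\|\sigma\|\le1$, $|m_j|\le\delta$ for $j<n$, and $m_n=\mathcal P_n-\delta$. Push $\sigma$ forward by $r\mapsto s+(1-s)r$ with $s>0$ small. The new $j$-th moment is a convex combination of $m_0,\dots,m_j$ and tends to $m_j$ as $s\to0$. ∎

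The next lemma removes the need for a minimum-phase condition on the closed-loop trajectory.

*Lemma 3:* Given $c_0,M_0>0$ and $\lambda\in(0,1)$, there are $c,C>0$ and an integer $D_0$ with the following property. Suppose that $|a_0|\ge c_0$ and $|a_j|\le M_0\lambda^j$. Suppose that $\varepsilon$ is supported in $\{1,\dots,J\}$ for some $J\ge1$, with $\|\varepsilon\|_1\le cJ^{-D_0}$. Then there is a sequence $q$ with $q_0=1$ and $\|q\|_1\le C$ such that $q*(a+\varepsilon)$ is supported in $\{0,\dots,D_0\}$.

*Proof:* Fix $R>1$ with $R^3<1/\lambda$. Jensen's formula bounds the number of zeros $z_l$ of $a(z)$ in $|z|\le R^2$ by some $D_0$. Write $a=BF$ with $B=\prod(1-z/z_l)$.

On $|z|=R^3$ each factor of $B$ has modulus at least $R-1$, so $|F|\le C$ in that disc. Also, $F$ has no zero in $|z|\le R^2$ and $|F(0)|\ge c_0$. Harnack's inequality bounds $1/F$ on $|z|\le R^{3/2}$, and hence $\sum|(1/F)_j|R^j\le C$.

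Choose $\rho\in[1,R^{1/J}]$ at distance at least $1/(CJ)$ from every $|z_l|$. Work in the Banach algebra of Laurent series on $|z|=\rho$, with norm $\|f\|_\rho=\sum_{j\in\mathbb Z}|f_j|\rho^j$. There
$$\|(1-z/z_l)^{-1}\|_\rho=\frac{|z_l|}{\big|\rho-|z_l|\big|}\le CJ .$$
So $\|\varepsilon/a\|_\rho\le CJ^{D_0}\|\varepsilon\|_1\le\frac12$ if $c$ is small.

Let $\Pi$ retain the positive powers of $z$. The contraction $\phi\mapsto-\Pi((1+\phi)\varepsilon/a)$ has a fixed point with $\|\phi\|_\rho\le1$, and then $(1+\phi)(1+\varepsilon/a)$ has no positive powers. Put $q=a_0(1+\phi)/F$. Then $q_0=1$, $\|q\|_1\le C$, and
$$q\,(a+\varepsilon)=a_0B\,(1+\phi)(1+\varepsilon/a)$$
has no power above $D_0$. ∎

*Lemma 4:* Let $\Omega\subset\mathbb C$ be a bounded domain containing a compact set $E$ and a closed segment $I$. There is $c>0$ such that every analytic $F$ with $|F|\le1$ on $\Omega$ satisfies:

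1) if $\Omega$ is simply connected and $F$ has $m$ zeros in $E$, then $\max_E|F|\le e^{-cm}$;

2) $\max_E(|F|+|F'|)\le c^{-1}(\max_I|F|)^c$.

*Proof:* For 1), map $\Omega$ to the disc and divide by the Blaschke factors of the zeros. Part 2) is the two-constants theorem followed by Cauchy's estimate. ∎

*Lemma 5 [20, Ch. 5]:* For every memory kernel $\kappa$ there is a measure $\ell$ with $\kappa*\ell=1$ on $(0,\infty)$. It is the sum of a nonnegative atom at $0$ and a locally integrable completely monotone density.

### 2.2 Problem Formulation

Consider $N\ge2$ agents
$$x_i(t)=x_i(0)+\int_0^t\kappa_i(t-s)\big(u_i(s)+d_i(s)\big)\,ds,\qquad y_{i,k}=x_i(t_k)+\eta_{i,k}. \tag{5}$$
Agent $i$ has input $u_i$, measurable disturbance $d_i$, measurements $y_{i,k}$ and measurement noise $\eta_{i,k}$. At sampling instants the agents exchange exact messages over a digraph $\mathcal G$ with adjacency matrix $[a_{ij}]$, Laplacian $\mathcal L$ and maximum in-degree $\triangle_{\max}$.

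The objectives are to keep all signals bounded and to bring every $x_i$ to $\bar x=\frac1N\sum_jx_j(0)$ as fast as possible.

*Assumption 1:* $\mathcal G$ is balanced and strongly connected.

*Assumption 2:* Each $\kappa_i$ is a memory kernel with $\underline g\le\int_0^h\kappa_i\le\overline g$, where $0<\underline g<\overline g$. The perturbations satisfy $|d_i(t)|\le\delta$ and $|\eta_{i,k}|\le\delta$.

*Remark 1:* The kernels may differ between agents. Our controllers use none of $\kappa_i$, $\underline g$, $\overline g$ and $\delta$.

## 3 Distributed Controller Design and Stability Analysis

### 3.1 Distributed Controller Design

Each agent runs the reference generator
$$\xi_{i,0}=y_{i,0},\qquad\xi_{i,k+1}=\xi_{i,k}+\gamma\sum_ja_{ij}(\xi_{j,k}-\xi_{i,k}),\qquad0<\gamma<1/\triangle_{\max}. \tag{6}$$
This is the sampled closed loop that [5] obtains from an exact model. Let $\bar y$ be the average of the $y_{i,0}$, so that $|\bar y-\bar x|\le\delta$. The matrix $I-\gamma\mathcal L$ is primitive and doubly stochastic [1]. Hence there are $M$ and $\lambda\in[\frac12,1)$, independent of $\delta\le1$, with
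$$|\xi_{i,k}-\bar y|\le M\lambda^k. \tag{7}$$

Only (7) and $\xi_{i,0}=y_{i,0}$ are used below. One may therefore replace (6) by *flooding*: the agents forward their labelled initial measurements, keep $\xi_{i,k}=y_{i,0}$ for $k\le N$, and set $\xi_{i,k}=\bar y$ afterwards.

The rest of the design is local, so we drop the index $i$. Put $Y_k=y_{k+1}-y_0$ and $v_k=\nabla Y_k=y_{k+1}-y_k$. Since $\kappa$ is nonincreasing, replacing $d$ by its mean on each sampling interval changes each sampled state by at most
$$\delta\sum_j\int_{t_j}^{t_{j+1}}|\kappa-g_j/h|\le\delta\big(2g_0+h\kappa(h)\big)\le3g_0\delta .$$
Convolving the sampled equation with $b$ and using $\|b\|_1\le2/g_0$ gives
$$u=b*Y+\omega,\qquad\nabla u=b*v+\nabla\omega,\qquad|\omega_k|\le(7+4/\underline g)\,\delta. \tag{8}$$

**Controller A (zero-order hold).** Apply $u(t)=u_k$ on $[t_k,t_{k+1})$, starting with $u_0=1$. At each $t_k$ with $k\ge1$, choose any
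$$\hat b\in\operatorname*{arg\,min}_{b'\in\mathcal B}\ \max_{0\le j<k}\big|\nabla u_j-(b'*v)_j\big| \tag{9}$$
and set
$$u_k=u_{k-1}+\hat b_0(\xi_{k+1}-y_k)+\sum_{l=1}^k\hat b_l\,v_{k-l}. \tag{10}$$

*Remark 2:* Problem (9) is a linear program in $(b_0,\pi)$. It has a minimizer when $v_0\ne0$, because its sublevel sets have bounded $b_0$ and are compact under pointwise convergence. The law (10) uses $\hat b_k$, which is absent from the objective in (9). This coefficient is controlled only by the constraint $\hat b\in\mathcal B$.

**Controller B (shaped hold, exact data).** Rescale time so that $h=1$. Put $\tau_0=0$ and $\tau_j=2^j$ for $j\ge1$, and define
$$u(t)=\sum_{j\ge0}f_j(t-\tau_j),\qquad u^{j}(t)=\sum_{l\le j}f_l(t-\tau_l). \tag{11}$$
All waveforms $f_j$ vanish for negative times. For $t\ge0$, let $f_0=1$ and use the probes
$$f_j(t)=e^{-c_*\tau_j}\quad(j\equiv1\bmod3),\qquad f_j(t)=\frac{e^{-c_*\tau_j}}{1+t}\quad(j\equiv2\bmod3). \tag{12}$$
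Here $c_*>0$ is an absolute constant fixed in the proof of Theorem 2.

For $j=3,6,9,\dots$, put $T=\tau_j$. Choose any memory kernel $\hat\kappa$ that reproduces the samples up to time $T$; the true kernel is one such choice. Let $\hat\ell$ be its measure from Lemma 5, and set
$$\hat e(t)=x(0)+(\hat\kappa*u^{j-1})(T+t)-\xi_T,\qquad f_j=-\hat\ell*\big[(1-e^{-t})\hat e(t)\big]'. \tag{13}$$
Thus $\hat e$ is the predicted error, and $f_j$ would reduce it to $e^{-t}\hat e$ if the model were exact.

### 3.2 Stability Analysis

*Theorem 1:* Let Assumptions 1 and 2 hold, and let every agent use Controller A with a reference satisfying (7). There are $\delta_0,C>0$ and an integer $D$, depending only on $\underline g,\overline g,M,\lambda$, such that the following hold for $0\le\delta\le\delta_0$.

1) For $k\ge D$,
$$|x_i(t_k)-\xi_{i,k}|\le C\,\mathcal P_{k-D}(\delta). \tag{14}$$
If $\delta=0$, then $|x_i(t_k)-\xi_{i,k}|\le64\,\overline g\,4^{-k}$ for all $k\ge2$.

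2) States, inputs and estimates are bounded, and $\limsup_{t\to\infty}|x_i(t)-\bar x|\le C\delta$.

*Proof:* Put $w_k=y_{k+1}-\xi_{k+1}$. The number $\delta_0$ is chosen after all other constants.

*Step 1: The error equation.* By (8) at $k=0$, we have $\underline g/2\le v_0\le2\overline g$ for small $\delta$. Fix $k\ge1$ and put $\beta=\hat b-b$. The true $b$ competes in (9), so
$$|(\beta*v)_j|\le C\delta\qquad(j<k). \tag{15}$$
In particular, $|\beta_0|\le C\delta$ and $\hat b_0\le2b_0$. By (1), $|b_j|$ and $|\hat b_j|$ are nonincreasing for $j\ge1$. Hence, for a signed measure $\sigma$ and all $m\ge1$,
$$\beta_j=\int r^{j-1}d\sigma\ \ (j\ge1),\qquad\|\sigma\|\le3b_0,\qquad\sum_{j>m}|\nabla\beta_j|\le|b_m|+|\hat b_m|\le\frac{3b_0}m. \tag{16}$$

Let $\tilde w_j=w_j$ for $j<k$ and $\tilde w_j=0$ otherwise. Put $\tilde v_j=\xi_{j+1}-\xi_j+\nabla\tilde w_j$ for $j\ge0$. Then $\tilde v_j=v_j$ for $j<k$, and $\tilde v_k=\xi_{k+1}-y_k=v_k-w_k$. So (10) reads $\nabla u_k=(\hat b*\tilde v)_k$, and (8) gives
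$$|b_0w_k-(\beta*\tilde v)_k|\le C\delta. \tag{17}$$

If $\delta=0$, then $\beta_j=0$ for $j<k$, $v_0=g_0$ and $\|\sigma\|\le2b_0$. Integrating the monic Chebyshev polynomial of degree $k-1$ against $\sigma$ gives $|\beta_k|\le16b_04^{-k}$. Hence $|w_k|\le16g_04^{-k}$, which proves part 1) for exact data. In Steps 2–4, let $\delta>0$.

*Step 2: The induction hypothesis.* Put $M_1=48\overline g+2M$. Take $D_0$ from Lemma 3 with $c_0=\underline g/2$ and $M_0=2M+3M_1$, and put $J=\lceil\Lambda^2\rceil+D_0$. We prove by induction that
$$|w_j|\le M_1\lambda^j+\sqrt\delta\quad(j\le J),\qquad|w_j|\le K\delta\quad(j>J). \tag{18}$$
The constant $K$ is fixed in Step 4. We require $K\delta_0\le1$, and the constants $C$ in Steps 2 and 3 do not depend on $K$. Clearly $|w_0|\le M_1$.

Assume (18) for $j<k$. Then $|\tilde v_j|\le C$, and solving the triangular system (15) gives
$$|\beta_j|\le C^{j+1}\delta\qquad(j<k). \tag{19}$$
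The Chebyshev polynomial now gives $|\beta_k|\le24b_04^{-k}+C^{k+1}\delta$. By (17),
$$|w_k|\le48\,\overline g\,4^{-k}+C^{k+1}\delta. \tag{20}$$

*Step 3: An estimate uniform in time.* By (18), write $\tilde w=w^{(1)}+w^{(2)}+w^{(3)}$, where

- $|w^{(1)}_j|\le M_1\lambda^j$;
- $w^{(2)}$ is supported in $\{1,\dots,J\}$ and bounded by $\sqrt\delta$;
- $w^{(3)}$ is supported in $J<j<k$ and bounded by $K\delta$.

Then $\tilde v=a+\varepsilon+\nabla w^{(3)}$, with $a_j=\xi_{j+1}-\xi_j+\nabla w^{(1)}_j$ and $\varepsilon=\nabla w^{(2)}$.

If $w^{(3)}\neq0$, then $k>J$. Take $m=\lceil6K/\underline g\rceil$, which is at most $J$ for small $\delta$. By (16) and (19),
$$\|\nabla\beta\|_1\le C^{m+1}\delta+3b_0/m\le1/K$$
for small $\delta$. So in all cases $|\beta*\nabla w^{(3)}|\le\delta$. The sequence $\phi=\beta*(a+\varepsilon)$ therefore satisfies
$$|\phi_j|\le C\delta\quad(j<k),\qquad|b_0w_k-\phi_k|\le C\delta .$$

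We have $a_0=v_0$, $|a_j|\le M_0\lambda^j$ and $\|\varepsilon\|_1\le2J\sqrt\delta$. Since $J=O(\Lambda^2)$, Lemma 3 applies for small $\delta$, with $J+1$ in place of $J$. Let $q$ be the resulting sequence, and put
$$B=q*(a+\varepsilon),\qquad\psi=q*\phi=\beta*B .$$
Then $\|B\|_1\le C$, $|\psi_j|\le C\delta$ for $j<k$, and $|\psi_k-\phi_k|\le C\delta$. Because $B$ is supported in $\{0,\dots,D_0\}$, the tail of $\psi$ is again a moment sequence:
$$\psi_j=\int r^{j-D_0-1}d\sigma'\quad(j>D_0),\qquad d\sigma'=\sum_{l=0}^{D_0}B_lr^{D_0-l}\,d\sigma,\qquad\|\sigma'\|\le C .$$
For $k>D_0$, integrate the optimal polynomial of degree $k-D_0-1$ in (3) against $\sigma'$. Its leading term gives $\psi_k$, and its other terms involve only $\psi_j$ with $j<k$. Hence
$$|w_k|\le C_1\mathcal P_{k-D_0-1}(\delta), \tag{21}$$
with $C_1$ independent of $K$.

*Step 4: Closing the induction.* If $k>J$, then $k-D_0-1\ge\Lambda^2$, and (4) bounds the right side of (21) by $C_2\delta$. Set $K=C_2$.

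Since $\lambda\ge\frac12$, we can fix $k_1>D_0$ such that $16C_14^{D_0+1-k}\le M_1\lambda^k$ for $k\ge k_1$. For $k_1\le k\le J$ and small $\delta$, (18) follows from (21) and part 1) of Lemma 2. For $k<k_1$ and small $\delta$, it follows from (20). This completes the induction, and (21) gives (14) with $D=D_0+2$.

*Step 5: Inputs and intersample motion.* The sequence $Y$ is bounded, so $u$ is bounded by (8). Also $\|\hat b\|_1\le4b_0$. Part 1) gives $Y_k=\bar y-y_0+o(1)+O(\delta)$, and hence
$$u_k=u_\infty+o(1)+O(\delta),\qquad u_\infty=(\bar y-y_0)\Big/\int_0^\infty\kappa .$$
For $t=t_k+\tau$ with $0\le\tau\le h$,
$$x(t)-x(t_k)=\int_0^t\big[\kappa(s)-\kappa(s-\tau)\big](u+d)(t-s)\,ds .$$
The bracket has $L^1$ norm at most $2g_0$, tails that vanish uniformly in $\tau$, and total integral $\tau\kappa(\infty)$. Since $u_\infty\kappa(\infty)=0$, part 2) follows. ∎

The rate in Theorem 1 holds at sampling instants. Controller B gives an exponential rate at all times.

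*Theorem 2:* Let Assumptions 1 and 2 hold with $\delta=0$, and let every agent use Controller B with a reference satisfying (7). Then the inputs are bounded and
$$|x_i(t)-\bar x|\le Ce^{-ct/h}\qquad(t\ge0), \tag{22}$$
where $c>0$ depends only on $\lambda$.

*Proof:* Take $h=1$ and let $T=\tau_j$ with $j\in\{6,9,\dots\}$. Call a quantity *moderate* if it is at most $\exp(C\ln^2T)$. Call it *negligible* if it is at most $Ce^{-cT}$, with $c>0$ depending only on $\lambda$. All constants are independent of $j$. Lemma 4 is applied after dividing time by $T$ and dividing the function by its moderate bound.

*Step 1: Analyticity and growth.* Let $\Sigma=\{t\ne0:|\arg t|<\pi/4\}$. Since $u=1$ on $[0,1]$, every model has $\int_0^1\hat\kappa=g_0$. Integrating $\hat\kappa*\hat\ell=1$ over $[0,2]$ gives $\hat\ell([0,1])\le2/g_0$.

A completely monotone $F$ is analytic in $\Sigma$ and satisfies $|F(t)|\le F(\operatorname{Re}t)$. Hence convolution along rays with $\kappa$, $\hat\kappa$ or $\hat\ell$ preserves analyticity in $\Sigma$. It multiplies the supremum over $\Sigma\cap\{|t|\le R\}$ by at most $C(1+R)$.

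So every $f_l$ is analytic in $\Sigma$. Let $S_l(R)$ be the sum of the suprema of $|f_0|,\dots,|f_l|$ over $\Sigma\cap\{|t|\le R\}$. Cauchy's estimate on discs of radius $1$ bounds the derivative in (13), and we obtain
$$S_l(R)\le C(R+2\tau_l)^2S_{l-1}(R+2\tau_l),\qquad\text{hence}\qquad S_l(R)\le\big(C(R+4\tau_l)^2\big)^l .$$
Thus $f_0,\dots,f_{j+3}$ and their responses are moderate for $|t|$ up to any fixed multiple of $T$. These bounds do not depend on $c_*$.

*Step 2: What the samples determine.* Put $\tilde\kappa=\kappa-\hat\kappa$ for the model chosen at time $T$, and let $l\in\{j-3,j-2,j-1\}$. The function $\tilde\kappa*u^l$ is analytic in $\tau_l+\Sigma$. It vanishes at the integers in $[\frac32\tau_l,2\tau_l]$, because $u=u^l$ before time $2\tau_l\le T$. There are at least $T/16$ such integers. Part 1) of Lemma 4 gives an absolute constant, which we take as $c_*$, such that
$$|(\tilde\kappa*u^l)(\tau_l+t)|\le Ce^{-c_*T}\qquad(T/16\le t\le40T). \tag{23}$$
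Subtract these functions for consecutive $l$, and divide by the probe amplitudes in (12), which are at least $e^{-c_*T/2}$. It follows that
$$\int_0^t\tilde\kappa(s)\,ds\qquad\text{and}\qquad\int_0^t\frac{\tilde\kappa(s)}{1+t-s}\,ds$$
are negligible on $[T/4,30T]$.

Part 2) of Lemma 4, applied to the first integral, shows that $\tilde\kappa$ is negligible on $[T/4,30T]$. The second integral then shows that
$$H(z)=\int_0^{T/4}\frac{\tilde\kappa(s)}{z-s}\,ds$$
is negligible on $[3T/2,2T]$. This function is analytic and bounded in the annulus $T/3<|z|<4T$. By Lemma 4, it is negligible on $|z|=T/2$.

*Step 3: Accuracy of the correction.* For $t\in[T,30T]$, the function $z\mapsto f_j(t-z)$ is analytic and moderate on $|z|\le T/2$. By Cauchy's formula,
$$(\tilde\kappa*f_j)(t)=\frac1{2\pi i}\oint_{|z|=T/2}H(z)f_j(t-z)\,dz+\int_{T/4}^t\tilde\kappa(s)f_j(t-s)\,ds,$$
which is negligible. Put $x^l=x(0)+\kappa*u^l$. By (13),
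$$x^j(T+t)-\xi_T=e^{-t}\hat e(t)+(\tilde\kappa*u^{j-1})(T+t)+(\tilde\kappa*f_j)(t).$$
Since $\hat e$ is moderate, (7) and (23) show that $x^j-\bar x$ is negligible on $[2T,30T]$. No error estimate from an earlier stage was used, so the exponent does not deteriorate with $j$.

*Step 4: The actual trajectory.* On $[2T,16T)$, the input is $u^j$ plus two negligible probes and the correction $f_{j+3}$ started at time $8T$.

The predicted error defining $f_{j+3}$ equals $x^{j+2}(8T+t)-\xi_{8T}$, up to a term covered by (23) at stage $j+3$. It is therefore negligible for $t\in[0,8T]$. It is analytic in $-4T+\Sigma$ and moderate, so its derivative on $[0,8T]$ is negligible by Lemma 4. Hence $f_{j+3}$ is negligible on $[0,8T]$.

Consequently $u-u^j$ and $x-\bar x$ are negligible on $[2T,16T)$. These intervals cover a half-line, which proves (22).

*Step 5: Bounded inputs.* We have $\int_0^tu=\ell*(x-x(0))$, and $\ell$ has uniformly bounded mass on unit intervals. By (22), the integrals of $u$ over unit intervals are uniformly bounded.

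The function $u^j$ is analytic and moderate in an ellipse of fixed shape around $[2T,16T]$. Bernstein's approximation theorem gives a polynomial $Q$ of degree $O(\ln^2T)$ with $|u-Q|\le C$ on $[2T,16T)$. Markov's inequality gives $\max|Q'|\le CT^{-1}\ln^4T\,\max|Q|$ there. Comparing $Q$ with its means over unit intervals yields $\max|Q|\le C+\frac12\max|Q|$ for large $T$. Thus $u$ is bounded. ∎

### 3.3 Optimality Analysis

In this subsection, a *controller* is any deterministic rule that computes zero-order-hold inputs for all agents from their past and present measurements. It may be centralized, nonlinear and time-varying. It may depend on $\mathcal G$, $\underline g$, $\overline g$ and $x(0)$, but not on the kernels or on $\delta$.

Fix an initial state that is not in consensus. Let $E_k(\delta)$ be the supremum of $\max_i|x_i(t_k)-\bar x|$ over all kernels and perturbations allowed by Assumption 2.

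*Theorem 3:* Consider any controller.

1) Let $\delta=0$. Given any kernels and any $\epsilon>0$, one can add to one of them a memory kernel with integral $\epsilon$ over $[0,h]$ so that, for some $c>0$ and all large $k$,
$$\max_{i,l}|x_i(t_k)-x_l(t_k)|\ge ck^{-2}4^{-k}.$$

2) If $\sum_kE_k(0)<\infty$, there is $c>0$ such that
$$E_k(\delta)\ge c\,\mathcal P_k(\delta)\qquad(k\ge0,\ 0\le\delta\le1/e). \tag{24}$$

*Proof:* Run the loop without perturbations. If all inputs stay zero, part 1) is trivial and the hypothesis of part 2) fails. Otherwise, let $k_0$ be the first index at which some agent $i$ receives an input $u_*\ne0$. The data up to $t_{k_0}$ are constant, so $k_0$, $i$ and $u_*$ do not depend on the kernels. We vary only $\kappa_i$.

*Part 1).* Let $\mu$ be the arcsine probability measure on $(0,1)$. Add $\kappa[\nu]$ to $\kappa_i$, where
$$d\nu=\epsilon\Big(1+\sum_{m\ge1}\frac{s_m}{2m^2}T_m(2r-1)\Big)d\mu,\qquad s_m=\pm1 .$$
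This measure is positive and has mass $\epsilon$. The integral $\int r^jT_m(2r-1)\,d\mu$ is $0$ for $j<m$ and $4^{-m}$ for $j=m$.

Thus $s_m$ first affects the sampled states at $k=k_0+m+1$. There it contributes $s_m\epsilon u_*4^{-m}/(2m^2)$ to $x_i$ and nothing to the other agents. Fix $l\ne i$, and choose the signs successively so that $|x_i(t_k)-x_l(t_k)|$ is at least the modulus of this contribution.

*Part 2).* For $k\le k_0$, the unperturbed state has not moved, so (24) holds with a small $c$. Let $n=k-k_0\ge1$. In every unperturbed loop, (8) gives
$$\|\nabla u_i\|_1\le U:=\frac4{\underline g}\sum_jE_j(0).$$
Take $\sigma=\sigma^+-\sigma^-$ from part 4) of Lemma 2, with moments $m_j$. Let $\kappa^0$ be a memory kernel with $\int_0^h\kappa^0=\underline g$, and put
$$\epsilon=\min\{\overline g-\underline g,\ 1/(2U)\},\qquad\kappa^\pm=\kappa^0+\epsilon\,\kappa[(1-r)\sigma^\pm],$$
where $\kappa[0]=0$. Both kernels satisfy Assumption 2.

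Let $u$ be the input of agent $i$ in the unperturbed loop with $\kappa^+$. Under this same input, summation by parts shows that the two responses differ by
$$x_i^+(t_j)-x_i^-(t_j)=\epsilon\sum_{l=k_0}^{j-1}(m_0-m_{j-l})\nabla u_l .$$
For $j<k$, this is at most $2\epsilon U\delta\le\delta$ in modulus. Admissible measurement noise therefore makes the loop with $\kappa^-$ produce the same data and inputs before $t_k$. At $j=k$, the modulus is at least $\epsilon|u_*|m_n-\delta$. Since $\mathcal P_n\ge\mathcal P_k$ and $\epsilon|u_*|\le1$,
$$2E_k(\delta)\ge\tfrac12\epsilon|u_*|\,\mathcal P_k(\delta)-2\delta .$$
Disturbances $\pm\delta$ on the last sampling interval give $E_k(\delta)\ge\underline g\delta$. The two inequalities together prove (24). ∎

*Corollary 1:* With flooding and $\delta\le\delta_0$, Controller A attains (24) up to a constant factor and a fixed shift of $k$. Moreover:

1) For each $\theta\in(0,1)$, it satisfies $E_k(\delta)\le C(\rho^k+\delta^\theta)$ with some $\rho<1$. No controller satisfies such a bound with $\theta=1$ for all $k$ and all small $\delta\ge0$.

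2) It satisfies $E_k(\delta)\le C\delta$ for $k\ge C\ln^2(1/\delta)$. For any controller with $\sum E_k(0)<\infty$ and any fixed $K$, the inequality $E_k(\delta)\le K\delta$ forces $k\ge c\ln^2(1/\delta)$ when $\delta$ is small.

*Proof:* The first claim follows from (14) and $|\bar y-\bar x|\le\delta\le\mathcal P_k(\delta)$.

By (4), there is $A=A(\theta)$ such that $\mathcal P_n(\delta)\le C\delta^\theta$ for $n\ge A\Lambda$. For $A\le n<A\Lambda$, we have $\mathcal P_n(\delta)\le\mathcal P_n(e^{-n/A})\le Ce^{-\theta n/A}$. This proves the upper bound in 1).

A bound with $\theta=1$ would make $E_k(0)$ summable, and we may assume $\rho\ge\frac12$. For $\delta=\rho^k$, (4) and (24) would give $e^{ck\ln^2\rho}\le C$ for all large $k$, which is false.

Part 2) follows from (4), (14), (24) and the monotonicity of $\mathcal P_k$. ∎

Finally, linear time-invariant designs fail even when the order is the only unknown.

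*Proposition 1:* Let $\delta=0$ and $u=f+\Phi*y$, for any fixed vector sequence $f$ and matrix sequence $\Phi$. Let agent $i$ be a Caputo integrator with $x_i(0)\ne\bar x$, and fix the other agents. Then $x_i(t_k)\to\bar x$ exponentially for at most two values of its order $\alpha\in(0,1)$.

*Proof:* Eliminating the other agents gives $(b_\alpha(z)+\varphi(z))Y_\alpha(z)=F(z)$, with formal power series $\varphi,F$ independent of $\alpha$. Suppose that three orders $\alpha_1>\alpha_2>\alpha_3$ work. Then the $Y_{\alpha_l}$ and $F$ are nonzero, and
$$\frac{b_{\alpha_1}-b_{\alpha_2}}{b_{\alpha_1}-b_{\alpha_3}}=\frac{1/Y_{\alpha_1}-1/Y_{\alpha_2}}{1/Y_{\alpha_1}-1/Y_{\alpha_3}} .$$
Exponential convergence makes the right side meromorphic at $z=1$. As $z\uparrow1$, we have $b_\alpha(z)\sim((1-z)/h)^\alpha$. So the left side vanishes to the noninteger order $\alpha_2-\alpha_3$, a contradiction. ∎

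## 4 Illustrative Example

Take the five-agent network of [5], with $h=0.85$, $x(0)=[4.5,5,6,1.5,-1]^{\mathrm T}$ and $\bar x=3.2$. Its nonzero weights are $a_{14},a_{15},a_{21},a_{23},a_{31},a_{32},a_{42},a_{43},a_{54}$, all equal to $1$. The comparison below is analytical and assumes exact data.

The controller of [5], designed for order $0.9$, can be written as $(1-z)g_{0.9}(z)u(z)=-\gamma\mathcal Lx(z)$. Suppose that the true common order is $\alpha\ne0.9$. The difference $x_2-x_3$ is a Laplacian mode with eigenvalue $3$, so its samples have generating function
$$\frac{-1}{1-z+3\gamma z\,g_\alpha(z)/g_{0.9}(z)}\sim-\frac1{3\gamma}\Big(\frac{1-z}h\Big)^{\alpha-0.9}\qquad(z\uparrow1).$$
This function is not analytic at $z=1$. Consensus is therefore not exponential, however small the mismatch.

Now give the five agents arbitrary unknown orders $\alpha_i\in(0,1)$ and use Controller A with (6). Since $0.85^{\alpha_i}/\Gamma(1+\alpha_i)<1.13$, Theorem 1 gives
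$$\big\|x(t_k)-(I-\gamma\mathcal L)^kx(0)\big\|_\infty\le73\cdot4^{-k}\qquad(k\ge2).$$
The sampled trajectory is within $7\times10^{-5}$ of the exact-model trajectory after ten samples, and within $7\times10^{-11}$ after twenty.

## 5 Conclusion

Unknown completely monotone memory can be learned and cancelled from sampled data. Under a zero-order hold and small perturbations of unknown size, $\mathcal P_k(\delta)$ describes the optimal sampled error, in the sense of Theorem 3 and Corollary 1. With exact data, a shaped hold gives exponential consensus in continuous time with bounded inputs. The best exponent for shaped holds, and their behaviour under noise, remain open.
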